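# A sharp proximity theorem for the network design arc set with variable upper bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network design arc set with variable upper bounds, flows $x_i\le z_i$ with binary $z_i$ share a capacity that is installed in $y$ integer units. Atamtürk and Günlük gave inequalities that remove the fractional extreme points of its continuous relaxation. We enlarge their capacity flow cover and basic mixed-integer rounding inequalities to one explicit family, and prove a guarantee for *every* point of the resulting polyhedron. For arbitrary data, each such point enters the convex hull when $x_i$ and $z_i$ are lowered by the same amount, with $y$ unchanged. The amount is at most $z_i(1-z_i)$ if demand $i$ is at most one capacity unit, and at most $2z_i(1-z_i)$ otherwise. Both constants are best possible for this polyhedron, and no constant works for the two earlier families alone. It follows that squaring the coordinates of a point of the unit cube that satisfies the knapsack cover inequalities gives a point of the knapsack polytope. This sharpens the factor-two theorem of Carr, Fleischer, Leung and Phillips.

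## 1 Introduction

Given demands $a_i>0$ for the items $i$ of a finite set $N$, and an existing capacity $a_0\ge0$, let

$$\mathcal P=\Big\{x\in\mathbb R^N_+,\ y\in\mathbb Z_+,\ z\in\{0,1\}^N:\ \sum_{i\in N}a_ix_i\le a_0+y,\ \ x\le z\Big\}.$$

This set models one arc of a network with fixed charges and modular capacity. Its restrictions include the splittable flow arc set ($z=\mathbf 1$), the unsplittable flow arc set ($x=z$), the single node fixed-charge flow set $\mathcal T$ ($y=0$), and the binary knapsack set $\mathcal K$ ($x=z$, $y=0$).

The main result of Atamtürk and Günlük [2, Proposition 22] is that each fractional extreme point of the continuous relaxation $\operatorname{relax}(\mathcal P)$ violates one of their mixed-integer rounding (MIR) inequalities. It leaves open how far from $\operatorname{conv}(\mathcal P)$ the remaining points can be. We determine this for a larger family of inequalities.

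For a vector $b$, write $b(C)=\sum_{i\in C}b_i$. We use the coordinates

$$u_i=1-z_i,\qquad w_i=a_i(z_i-x_i),$$

and let $\lambda(C)=a(C)-a_0$. A set $C\subseteq N$ is a *cover* if $\lambda(C)>0$. For a cover, write $\lambda(C)=v+\rho$ with $v\in\mathbb Z_+$ and $0<\rho\le1$. Choose $T$ and $g$ such that

$$T\subseteq\{j\in C:a_j\ge\rho\},\qquad \rho\le g\le 1-\sum_{j\in T}(a_j-\rho), \tag{1}$$

and let $\phi_g(a)=g\lfloor a\rfloor+\min\{g,a-\lfloor a\rfloor\}$. The *two-level cover inequality* of $(C,T,g)$ is

$$gy+\sum_{i\in C\setminus T}\min\{gv+\rho,\ \phi_g(a_i)\}\,u_i+\rho\,u(T)+w(C)\ \ge\ gv+\rho. \tag{2}$$

Let $\mathcal M$ be the set of points of $\operatorname{relax}(\mathcal P)$ that satisfy all inequalities (2). Call item $i$ *small* if $a_i\le1$ and *large* otherwise. Put $q_i=1$ for small items and $q_i=2$ for large items.

**Theorem 1** *The set $\mathcal M$ is a polyhedron containing $\operatorname{conv}(\mathcal P)$. For every $(x,y,z)\in\mathcal M$,*

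$$(x-d,\ y,\ z-d)\in\operatorname{conv}(\mathcal P),\qquad\text{where } d_i=\min\{x_i,\ q_iz_i(1-z_i)\}.$$

The error in each coordinate is thus bounded by the fractionality of that item, whatever the number of items, and no extra capacity is needed. The theorem implies that $\mathcal M$ contains no fractional extreme point of $\operatorname{relax}(\mathcal P)$, and that $\mathcal M$ is exact wherever $z$ is integral. For nonnegative costs on $(y,u,w)$ it gives an integrality gap of at most 3, and of at most 2 if all items are small.

The rest of this section reviews earlier work. Section 2 treats the validity and strength of (2). Sections 3–5 prove the second assertion of Theorem 1. Section 6 derives the consequences and shows that the constants are sharp. Throughout, an item is *off* if $x_i=z_i=0$ and *full* if $x_i=z_i=1$.

### 1.1 Arc sets

Magnanti, Mirchandani and Vachani [10] described the convex hull of the splittable flow arc set by residual capacity inequalities; see [2, Lemma 1] for $a_0>0$. This corresponds to the case $z=\mathbf 1$ of Theorem 1. Agra, Doostmohammadi and Louveaux [1] studied a closely related arc set with set-ups. For equal item capacities they gave a compact extended formulation and a partial description in the original space.

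The inequalities (2) are built from known ideas. For $T=\emptyset$ they amount to the capacity flow cover and basic MIR inequalities of [2]. The choice of $g$ resembles the lifting of flow covers in [2, Section 3.1]. The case $g=1+\rho-a(T)$ can be obtained by mixing two MIR inequalities in the sense of Günlük and Pochet [9].

### 1.2 Fixed-charge flow and knapsack sets

In our coordinates, the flow cover inequalities of Padberg, Van Roy and Wolsey [11] for $\mathcal T$ are

$$\sum_{i\in C}\min\{a_i,\lambda(C)\}\,u_i+w(C)\ \ge\ \lambda(C)\qquad\text{for all covers } C. \tag{3}$$

For $w=0$ they are the knapsack cover inequalities. Carr, Fleischer, Leung and Phillips [6] proved that if $u\ge 0$ satisfies these, then $2u$ dominates a convex combination of integer solutions. For $u\in[0,1]^N$, Corollary 15 replaces $2u_i$ by $2u_i-u_i^2$, which is smaller than $\min\{1,2u_i\}$ in every fractional coordinate.

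Carnes and Shmoys [5] obtained the factor 2 for single-demand facility location by a primal-dual method. Extended formulations with approximation guarantees for knapsack-type sets appear in [3, 4, 8]. Theorem 1 concerns a fixed relaxation in the original variables, and it is exact in the general integer variable $y$.

Our proof borrows the continuous dual ascent of [5] and the greedy rule of Csirik et al. [7] for minimum knapsack. It differs in that the order of the items depends on the fractional point, and two consecutive values of $y$ are followed together.

## 2 Two-level cover inequalities

**Proposition 2** *Inequality (2) is valid for $\mathcal P$, and $\mathcal M$ is a polyhedron.*

**Proof** Take a point of $\mathcal P$. All terms on the left of (2) are nonnegative. We may therefore assume that every $i\in C\setminus T$ with $u_i=1$ has coefficient $\phi_g(a_i)$. Let $r_i=a_i-\lfloor a_i\rfloor$ and, summing over $C\setminus T$, put

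$$Y=y+\sum_{r_i<g}\lfloor a_i\rfloor u_i+\sum_{r_i\ge g}\lceil a_i\rceil u_i,\qquad W=w(C)+\sum_{r_i<g}r_iu_i.$$

The left side of (2) is $gY+W+\rho u(T)$. The number $Y$ is an integer, and the capacity constraint gives $Y+W+\sum_{j\in T}a_ju_j\ge v+\rho$.

If $Y\ge v+1$, then (2) follows from $g\ge\rho$. If $Y=v$, then $u(T)\ge1$ or $W\ge\rho$, and (2) holds again. If $Y\le v-1$, then (1) gives

$$W+\rho u(T)\ge v-Y+\rho-(1-g)\ge g(v-Y)+\rho.$$

Finally, for fixed $(y,u,w)\ge0$ the slack of (2) is concave in $g$. So only the two extreme values of $g$ in (1) are needed. ∎

**Remark 3** *Let $T=\emptyset$. For $g=\rho<1$, inequality (2) is the strongest form of the MIR inequality [2, (24)]. For $g=\min\{1,\lambda(C)\}$ it is the capacity flow cover inequality [2, (11)]. By concavity and $y\ge0$, these two families imply all inequalities (2) with $T=\emptyset$.*

The inequalities with $T\ne\emptyset$ also give facets.

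**Proposition 4** *Let $(C,T,g)$ satisfy (1) with $g$ at its upper bound. Suppose that $v\ge1$, $T\ne\emptyset$, $a_j>\rho$ for $j\in T$, and $\nu=1+\rho-a(T)>0$. If $\lfloor a_i\rfloor<v$ and $r_i=a_i-\lfloor a_i\rfloor\le\nu$ for all $i\in C\setminus T$, then (2) defines a facet of $\operatorname{conv}(\mathcal P)$.*

**Proof** Note that $g=\nu+(|T|-1)\rho$. The following points of $\mathcal P$ satisfy (2) with equality. Items outside $C$ are off, and items of $C$ have $z_i=1$ unless stated otherwise.

1. $y=v$ and $w(C)=\rho$, distributed in any feasible way.
2. $y=v$, one item $j\in T$ is off, and $w(C)=0$.
3. $y=v-1$, all of $T$ is off, and $w(C)=\nu$.
4. For one $i\in C\setminus T$: $y=v-1-\lfloor a_i\rfloor$, all of $T\cup\{i\}$ is off, and $w(C)=\nu-r_i$.

Consider a linear function of $(y,u,w)$ that is constant on the face. By the first points, its coefficients on $w_i$, $i\in C$, agree. Subtract a multiple of the left side of (2) to make them zero. The second points then show that the coefficients of $u_j$, $j\in T$, vanish. These points have spare capacity, so any $i\notin C$ can be opened with zero or with a little flow, and both coefficients of such an item vanish. The third and fourth points eliminate the coefficients of $y$ and of $u_i$, $i\in C\setminus T$. The face is proper, since $y$ can be increased. ∎

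## 3 Basic properties of costs and budgets

We prove the second assertion of Theorem 1 by contradiction. The first step normalizes a separating function.

**Lemma 5** *Suppose that $0\le x'\le z'\le\mathbf 1$ and $(x',y,z')\notin\operatorname{conv}(\mathcal P)$. Then there is a function*

$$f=\gamma y+\sum_{i\in N}(c_iu_i+\sigma_iw_i),\qquad \gamma\ge0,\quad 0\le c_i\le\sigma_ia_i,$$

*whose value at $(x',y,z')$ is less than $\delta=\min_{\mathcal P}f$.*

**Proof** The set $\operatorname{conv}(\mathcal P)$ is a polyhedron, so some linear function separates the point strictly from it. The quantities $u_i$, $z_i-x_i$ and $x_i$ are nonnegative and sum to one. Up to a constant, write the function as $\gamma y+\sum_i(c_iu_i+c_i'(z_i-x_i)+c_i''x_i)$. Since $y$ can be increased freely, $\gamma\ge0$.

Replace $c_i$ by $\min\{c_i,c_i'\}$, and then $c_i''$ by $\min\{c_i'',c_i\}$. Neither change increases the value at the given point. Neither changes the minimum over $\mathcal P$: the first because an item that is off can be opened without flow, the second because any item can be switched off. Now $c_i''\le c_i\le c_i'$, and we subtract $c_i''$ from all three coefficients. ∎

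Until the end of Section 5, fix $(x,y,z)\in\mathcal M$ such that $(x-d,y,z-d)\notin\operatorname{conv}(\mathcal P)$. Fix $f$ and $\delta$ as in Lemma 5 for the latter point.

### 3.1 Budgets

Let $C_0=\{i:q_iz_iu_i<x_i\}$. Each $i\in C_0$ has $q_iu_i<1$. Its *due time* is

$$\theta_i=c_i(1-q_iu_i)/a_i\in[0,\sigma_i],$$

and its *budget* at time $\theta\ge0$ is

$$\beta_i=\big(q_ic_i+a_i(\theta_i-\theta)\big)u_i+(\sigma_i-\theta)w_i.$$

At $\theta=0$ the budget equals $c_i(u_i+d_i)+\sigma_iw_i$, the cost of item $i$ at $(x-d,y,z-d)$. An item outside $C_0$ has $d_i=x_i$, so it costs at least $c_i$ there. Hence

$$\beta(C_0)+\gamma y<\delta-c(N\setminus C_0)\qquad\text{at }\theta=0. \tag{4}$$

From now on $(y,u,w)$ is a working vector, which we modify by two operations.

- To *absorb* $i$, add $\lceil a_i\rceil u_i$ to $y$ and set $u_i=0$.
- To *condition on* $i$, where $u_i<1$, divide $(y,u,w)$ by $1-u_i$ and set $u_i=0$.

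After either operation we call $i$ *settled* and reset $\theta_i=\sigma_i$. The other due times do not change. Budgets always refer to the current vector.

The working vector need not correspond to a point of $\operatorname{relax}(\mathcal P)$. However, it stays nonnegative and continues to satisfy every inequality (2). For absorbing, this is because the coefficient of $u_i$ is at most $g\lceil a_i\rceil$. For conditioning, it is because that coefficient is at most the right side.

Put $s_i=a_iu_i+w_i$. Since $\phi_g(a)\le a$, taking $T=\emptyset$ and $g\in\{1,\rho\}$ shows that every cover $C$ satisfies

$$s(C)\ge\lambda(C)-y\qquad\text{and}\qquad s(C)\ge\rho(v+1-y). \tag{5}$$

Item $i$ is *due* if $\theta=\theta_i$. A set $C\subseteq C_0$ is *admissible* if $\theta\le\theta_i$ for all $i\in C$. It is *reduced* if it is admissible and all its large items are settled.

### 3.2 Gaps

For $C\subseteq C_0$ and a level $\ell\in\mathbb Z_+$, define

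$$\Delta(C,\ell)=\delta-c(N\setminus C)-\gamma\ell-\theta(\lambda(C)-\ell).$$

This is the amount by which $\delta$ exceeds the cost of making $C$ full, switching the other items off, setting $y=\ell$, and paying $\theta$ per unit of overflow. Note that $\Delta(C,\ell)=\Delta(C,0)-(\gamma-\theta)\ell$.

**Observation 6** *Let $i\in C\subseteq C_0$ and $\theta\le\theta_i$.*

1. *We have $\beta_i\ge q_ic_iu_i+(\sigma_i-\theta)w_i\ge0$. Absorbing $i$ lowers $\beta_i$ by at least $q_ic_iu_i$.*
2. *As $\theta$ grows, $\beta_i$ falls at rate $s_i$.*
3. *If $i$ is due, then $\Delta(C\setminus\{i\},\ell)\ge\Delta(C,\ell)-\beta_i$.*

For part 3, deleting $i$ lowers $\Delta$ by $c_i-\theta_ia_i$. If $i$ is settled, this is at most zero. Otherwise it is $q_ic_i$ times the initial value of $u_i$, and $u_i$ has not decreased.

**Lemma 7** *If $i\in C$ and $0<\lambda(C)-\ell\le a_i$, then*

$$c_i\ge\Delta(C,\ell)\qquad\text{and}\qquad(\sigma_i-\theta)(\lambda(C)-\ell)\ge\Delta(C,\ell).$$

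*In particular, if $i$ is due and $\Delta(C,\ell)>0$, then $i$ is unsettled.*

**Proof** Take capacity level $\ell$, make $C\setminus\{i\}$ full, and switch $N\setminus C$ off. We obtain a point of $\mathcal P$ either by switching $i$ off, or by opening it with flow $a_i-(\lambda(C)-\ell)$. Both points cost at least $\delta$, which gives the two inequalities. A due settled item has $\sigma_i=\theta$, which gives the last statement. ∎

## 4 Small demands

In this section the large items are already settled, apart from an exception allowed in Section 4.2 for later use. We show that the budgets then pay for the gap.

### 4.1 One capacity level

**Lemma 8** *Let $S$ and $T$ be disjoint, let $S\cup T$ be reduced, and let all items of $T$ be settled. Let $\ell\in\mathbb Z_+$ and $\mu=\lambda(S\cup T)-\ell>0$. Assume that $a_j\ge\mu$ for $j\in T$, and that $\mu\le1$ or $y\ge\ell$. If $0\le\Gamma\le\Delta(S\cup T,\ell)$, $0\le t\le1$ and $t(\ell+1-y)\le1$, then*

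$$\beta(S)+t\beta(T)\ \ge\ t\,\Gamma(\ell+1-y).$$

**Proof** Put $\zeta=t(\ell+1-y)\le1$ and suppose that

$$\beta(S)+t\beta(T)<\Gamma\zeta. \tag{6}$$

Then $\Gamma>0$ and $\zeta>0$. By (5), $s(S\cup T)\ge\mu(\ell+1-y)$. Here we use the second inequality of (5) if $\mu\le1$, and the first together with $y\ge\ell$ otherwise. Thus $s(S)+ts(T)\ge\mu\zeta$.

Increase $\theta$, lowering $\Gamma$ at rate $\mu$, until some $i\in S\cup T$ is due. This preserves (6) and the hypotheses. In particular $\Gamma$ stays positive, because the left side of (6) is nonnegative.

If $a_i<\mu$, then $i\in S$. Delete it and lower $\Gamma$ by $\beta_i$. Since $\zeta\le1$, inequality (6) survives, and so do the hypotheses, by Observation 6.

If $a_i\ge\mu$, Lemma 7 shows that $i$ is unsettled and $c_i\ge\Gamma$. So $i$ is a small item of $S$, and we absorb it. The left side of (6) falls by at least $\Gamma u_i$ and the right side by $t\Gamma u_i$. Again (6) and the hypotheses survive.

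The set $S\cup T$ is never empty, since $\mu>0$. So the argument can be repeated forever. This is impossible, because each round deletes or settles an item. ∎

### 4.2 Two capacity levels

We now follow a set $S\cup T$ at level $\ell$ together with its subset $S$ at level $\ell-1$. For disjoint $S,T\subseteq C_0$ and an integer $\ell\ge1$, put

$$\mu=\lambda(S\cup T)-\ell,\qquad \nu=\lambda(S)-\ell+1,\qquad p=\ell-y,$$

$$U=\sum_{j\in T}q_ju_j,\qquad \Omega=\sum_{j\in T}(\sigma_j-\theta)w_j.$$

These data and real numbers $\pi,\Gamma,D$ form a *two-level state* if

- (a) $S$ is reduced, $\mu>0$, $\nu>0$, $p\le1$, and $a_j\ge\mu$ for $j\in T$;
- (b) $\beta(S)<D+\pi p$;
- (c) $D\le\Gamma$ and $D\le\Gamma(1-U)-\Omega$;
- (d) $\Gamma\le\Delta(S\cup T,\ell)$ and $D+\pi\le\Delta(S,\ell-1)$.

Informally, $\pi$ is the unpaid price of a capacity unit, $\Gamma$ is the gap at level $\ell$, and $D$ is what remains of this gap after $T$ has spent its budget. Items of $T$ may be unsettled and past their due times. Note that $a(T)=1+\mu-\nu$ and $S\neq\emptyset$.

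**Lemma 9** *Consider a two-level state with $D>0$. Let $g=\min\{1,\max\{\mu,\nu\}\}$ and $h=\mu(1-U)-w(T)$. Each of the following steps produces a two-level state.*

1. *Increase $\theta$, lowering $\pi,\Gamma,D$ at rates $g,\mu,h$ respectively, until an item of $S$ is due or $D=0$.*
2. *Let $i\in S$ be due with $a_i<\nu$. Remove $i$ from $S$ and lower $D$ by $\beta_i$. If $a_i<\mu$, also lower $\Gamma$ by $\beta_i$. Otherwise add $i$ to $T$; in this case $i$ is small.*
3. *Let $i\in S$ be due with $a_i\ge\nu$, and suppose $D+\pi>0$. Then $i$ is small and unsettled, and $c_i\ge D+\pi$. Absorb it.*

**Proof** *Step 1.* We first show that

$$s(S)\ge gp+h. \tag{7}$$

If $\mu>1$, then $g=1$, and every $j\in T$ is large with $a_j<1+\mu<2\mu$. So (7) follows from the first inequality of (5) for $S\cup T$.

If $\mu\le1$, the cover $S\cup T$ has $v=\ell$ and $\rho=\mu$. Also $\lceil a_j\rceil=q_j$ for $j\in T$, since $a(T)<2$. When $\nu\le\mu$, inequality (2) for $(S\cup T,\emptyset,\mu)$ implies (7), because its coefficients on $T$ are at most $\mu q_j$. When $\nu>\mu$, inequality (2) for $(S\cup T,T,g)$ implies (7). This triple satisfies (1): either $T=\emptyset$ and $g=1$, or

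$$\mu<g=\nu=1+\mu-a(T)\le1-\sum_{j\in T}(a_j-\mu).$$

By (7), condition (b) is preserved. In the second inequality of (c) and the first of (d), both sides fall at the same rate. As long as $\Gamma\ge0$, Lemma 7 gives $\sigma_j-\theta\ge\Gamma/\mu$ for $j\in T$. Hence

$$D\le\Gamma h/\mu\le\Gamma.$$

It follows that $h>0$ and that $D$ reaches zero no later than $\Gamma$. So $D\le\Gamma$ is preserved.

The second inequality of (d) is preserved because $h+g\ge\nu$. Indeed, $h+g=\mu+1=\nu$ if $T=\emptyset$. Otherwise $\nu\le1$, and so $g\ge\nu$.

*Step 2.* Both sides of (b) fall by $\beta_i$, and (d) follows from Observation 6. Condition (a) is preserved because $\mu$ does not increase and $\mu,\nu$ stay positive. If $a_i<\mu$, then (c) is preserved because $U\ge0$. If $a_i\ge\mu$, Lemma 7 at level $\ell$ shows that $i$ is unsettled, hence small, and that $c_i\ge\Gamma$. Then $\beta_i\ge\Gamma u_i+(\sigma_i-\theta)w_i$, which gives (c).

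*Step 3.* The assertions about $i$ follow from Lemma 7 for $S$ at level $\ell-1$. Absorbing $i$ lowers the left side of (b) by at least $c_iu_i\ge\pi u_i$, and the right side by $\pi u_i$. The other conditions remain true. ∎

**Lemma 10** *A two-level state with $p\ge0$ or $\pi\ge0$ has $D>0$.*

**Proof** Suppose that $D\le0$. By (b), $\pi p>0$, so $0<p\le1$. Then $0\le\beta(S)<(D+\pi)p$. This contradicts Lemma 8 for $S$ at level $\ell-1$, with $T=\emptyset$, $t=1$, and $D+\pi$ in place of $\Gamma$. ∎

Call a pair $(C,G)$ *deficient* if $C$ is admissible and, with $\pi=\gamma-\theta$,

$$\beta(C)+\pi y<G\le\Delta(C,0).$$

**Proposition 11** *If $(C,G)$ is deficient and $C$ is reduced, then $y\ge\lceil\lambda(C)\rceil-1$.*

**Proof** Otherwise $\ell=\lfloor y\rfloor+1<\lambda(C)$. Then $S=C$, $T=\emptyset$ and $\Gamma=D=G-\pi\ell$ give a two-level state with $0<p\le1$. We show that the steps of Lemma 9 can be applied forever while keeping $p>0$. This is a contradiction, since steps 2 and 3 shrink $S$ or settle an item.

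By Lemma 10, $D$ stays positive. All items that enter $T$ are small. So the only case to examine is a due item $i\in S$ with $a_i\ge\nu$. Put $K=D+\pi$, so that (b) reads

$$\beta(S)<(1-p)D+pK. \tag{8}$$

If $T=\emptyset$, then $a_i\ge\mu+1$, so $i$ is large and therefore settled. This contradicts Lemma 7 at level $\ell$. Hence $T\ne\emptyset$, and so $\mu\le1$. Lemma 7 also gives $\sigma_j>\theta$ for $j\in T$. Thus absorbing all of $T$ would raise $y$ by $U$ and make $S\cup T$ reduced, with $\beta(T)=\Omega$.

Suppose that $K\le(1-p)\Gamma$. Absorb $T$ and apply Lemma 8 at level $\ell$ with $t=1-p$. This is allowed because $(1-p)(1+p-U)\le1$. Using (c), we get

$$\beta(S)\ge(1-p)\big(\Gamma(1+p-U)-\Omega\big)\ge(1-p)(D+p\Gamma)\ge(1-p)D+pK,$$

contrary to (8). Hence $K>(1-p)\Gamma\ge0$. Step 3 therefore applies, and $c_i\ge K$.

Suppose next that $u_i\ge p$. Absorb $T$ and $i$, and apply Lemma 8 at level $\ell$ with $t=\min\{1,K/\Gamma\}\ge1-p$. This is allowed because $1+p-u_i-U\le1$. In terms of the values before absorbing,

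$$\beta(S)\ \ge\ Ku_i+t\big(D+\Gamma(p-u_i)\big)\ =\ tD+pK+(K-t\Gamma)(u_i-p),$$

which again contradicts (8). Hence $u_i<p$, and step 3 keeps $p>0$. ∎

Call a deficient pair *proper* if $\pi\ge0$ and $G\le\pi\lceil\lambda(C)\rceil$. A proper pair has $G>0$, and hence $\pi>0$ and $\lambda(C)>0$.

**Corollary 12** *If $(C,G)$ is proper, then $C$ is not reduced.*

**Proof** Suppose that $C$ is reduced. Put $\ell=\lceil\lambda(C)\rceil-1$ and $\Gamma=G-\pi\ell\le\pi$. Proposition 11 gives $y\ge\ell$, so

$$0\le\beta(C)<\Gamma-\pi(y-\ell)\le\Gamma(\ell+1-y).$$

In particular $0<\Gamma\le\Delta(C,\ell)$. This contradicts Lemma 8 with $T=\emptyset$ and $t=1$. ∎

## 5 Large demands

At time zero, the pair $(C_0,G)$ with $G=\delta-c(N\setminus C_0)$ is deficient by (4), and $G>0$. Making $C_0$ full and switching the other items off shows that $G\le\gamma\max\{0,\lceil\lambda(C_0)\rceil\}$. So this pair is proper. If all items are small, Corollary 12 already proves Theorem 1.

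In general, consider all proper pairs, over all times and all working vectors obtainable by the two operations. Call one *minimal* if it minimizes $|C|$ plus the number of unsettled items of $C$.

**Lemma 13** *Let $(C,G)$ be a minimal proper pair.*

1. *Every unsettled $i\in C$ satisfies $q_ic_i<\lceil a_i\rceil\pi$, $\ q_ic_i<G$, and $a_i<\lambda(C)$.*
2. *Let $S\subseteq C$, $\ell=\lceil\lambda(S)\rceil\ge1$ and $\Delta(S,0)\ge\pi\ell$. Then every unsettled large $i\in S$ has $a_i\ge\ell+1$.*
3. *$G<\pi\lceil\lambda(C)\rceil$.*

**Proof** 1. If $q_ic_i\ge\lceil a_i\rceil\pi$, absorbing $i$ does not increase $\beta(C)+\pi y$. This contradicts minimality.

If $q_ic_i\ge G$, then $Gu_i\le\beta_i<G$, so $u_i<1$. After conditioning on $i$, the value of $\beta(C)+\pi y$ is less than $(G-Gu_i)/(1-u_i)=G$. This again contradicts minimality. Finally, $a_i\ge\lambda(C)$ would give $c_i\ge G$ by Lemma 7 at level 0.

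2. Suppose that $m=\lfloor a_i\rfloor\le\ell$. Since $m\ge1$, Lemma 7 applies to $S$ at level $\ell-m$ and gives $c_i\ge\pi m$. Then $2c_i\ge\lceil a_i\rceil\pi$, contrary to part 1.

3. In case of equality, parts 1 and 2 with $S=C$ show that $C$ has no unsettled large item. This contradicts Corollary 12. ∎

**Proof of Theorem 1** Take a minimal proper pair $(C,G)$. Increase $\theta$, lowering $G$ at rate $\lambda(C)$, until some $k\in C$ is due. By (5) the pair stays deficient. Since $G>0$ as long as $\pi\ge0$, the pair could cease to be proper only by passing through $G=\pi\lceil\lambda(C)\rceil$. Lemma 13 excludes this, so the pair is still proper and minimal.

*The due item.* If $a_k\ge\lambda(C)$, then $k$ is unsettled by Lemma 7, contrary to Lemma 13. So $S=C\setminus\{k\}$ is a cover. Put $\ell=\lceil\lambda(S)\rceil$. The pair $(S,G-\beta_k)$ is deficient by Observation 6, and by minimality it is not proper. Therefore

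$$\Gamma:=G-\pi\ell\ \ge\ D:=G-\beta_k-\pi\ell\ >\ 0.$$

This implies $\ell<\lceil\lambda(C)\rceil$, and so $0<\lambda(C)-\ell\le a_k$. By Lemma 7, item $k$ is unsettled and $c_k\ge\Gamma$.

*The other large items are settled.* Suppose that $i\in S$ is large and unsettled. Since $\Delta(S,0)\ge G-\beta_k>\pi\ell$, Lemma 13 gives

$$\ell+1\le a_i<\lambda(C)\le\ell+a_k.$$

So $k$ is large too, and Lemma 13 gives $c_i,c_k<G/2$. But Lemma 7 for $S$ at level 0 gives $c_i\ge\Delta(S,0)\ge G-c_k$, a contradiction.

Thus $S$ is reduced. Corollary 12 shows that $k$ is large, and Proposition 11 applied to $(S,G-\beta_k)$ shows that $y\ge\ell-1$. With $m=\lfloor a_k\rfloor$, Lemma 13 gives

$$\Gamma\le c_k<\lceil a_k\rceil\pi/2\le m\pi.$$

*The last large item.* We have $\beta_k\ge2\Gamma u_k+(\sigma_k-\theta)w_k$. Hence $S$, $T=\{k\}$, $\ell$, $\pi$, $\Gamma$ and $D$ form a two-level state. Apply the steps of Lemma 9 as long as $D>0$ and $\Gamma<m\pi$, interrupting step 1 if $\Gamma=m\pi$ is reached. During this run $\pi>0$, so some step always applies. Moreover $\mu-\nu=a_k-1>0$, so $T$ remains $\{k\}$.

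The run ends after finitely many steps, with $\pi\ge0$. By Lemma 10 it ends with $D>0$. Steps 2 and 3 do not increase $\Gamma-m\pi$, so the run ends in step 1 with $\Gamma=m\pi$. In step 1, $\Gamma$ falls at rate $\mu$ and $\pi$ at rate $\min\{1,\mu\}$. So this cannot happen if $m=1$.

Thus $m\ge2$. Then $\mu>a_k-1\ge1$ and $g=1$ throughout the run, so $\pi=\gamma-\theta$ still holds. Also $\sigma_k>\theta$ by Lemma 7.

Now absorb $k$. The set $C^*=S\cup\{k\}$ becomes reduced. Put $G^*=\Gamma+\pi\ell=\pi(\ell+m)$. By (b), (c) and $\lceil a_k\rceil\pi\le2\Gamma$, the values before absorbing satisfy

$$\beta(S)+\Omega+\pi\big(y+\lceil a_k\rceil u_k\big)<D+\Omega+2\Gamma u_k+\pi\ell\le G^*.$$

By (d), $G^*\le\Delta(C^*,0)$, so $(C^*,G^*)$ is deficient. It is proper, because $\lambda(C^*)=\ell-1+\nu+a_k>\ell+m-1$. This contradicts Corollary 12. Together with Proposition 2, the theorem follows. ∎

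## 6 Consequences and sharpness

### 6.1 Restrictions, extreme points and integrality gaps

For the fixed-charge flow set, the constant is 1 for all demands.

**Theorem 14** *Let $(x,z)\in\operatorname{relax}(\mathcal T)$ satisfy the flow cover inequalities (3), and let $d_i=\min\{x_i,z_i(1-z_i)\}$. Then $(x-d,z-d)\in\operatorname{conv}(\mathcal T)$.*

**Proof** Scaling $a_0$ and all $a_i$ by a positive factor changes neither $\mathcal T$ nor the hypothesis. So assume that $a(N)\le1$. Then all items are small, every cover has $v=0$, and at $y=0$ each inequality (2) is an inequality (3). Hence $(x,0,z)\in\mathcal M$. Apply Theorem 1, noting that $\operatorname{conv}(\mathcal T)$ is the face $y=0$ of $\operatorname{conv}(\mathcal P)$. ∎

Restricting further to the face $x=z$ gives the following.

**Corollary 15** *If $z\in[0,1]^N$ and $u=\mathbf 1-z$ satisfies (3) with $w=0$, then $(z_i^2)_{i\in N}\in\operatorname{conv}(\mathcal K)$.*

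We next recover the extreme point property of [2].

**Corollary 16** *Every point of $\mathcal M$ with integral $z$ lies in $\operatorname{conv}(\mathcal P)$. Every extreme point of $\operatorname{relax}(\mathcal P)$ that lies in $\mathcal M$ belongs to $\mathcal P$.*

**Proof** If $z$ is integral, then $d=0$. This proves the first statement, and also the second when $z$ is integral.

By [2, Corollary 6], any other extreme point has $y=0$, a tight capacity constraint, one item $k$ with $0<x_k=z_k<1$, and binary values elsewhere. Suppose it lies in $\mathcal M$. Then it satisfies (3), and Theorem 14 gives a point of $\operatorname{conv}(\mathcal T)$ with the same binary values and $x_k=z_k>0$. Some point of $\mathcal T$ must then have these binary values with $k$ full. This violates the capacity constraint. ∎

Evaluating a cost function at $(x-d,y,z-d)$ gives the next bound.

**Corollary 17** *Let $f=\gamma y+\sum_i(c_iu_i+\sigma_iw_i)$ have nonnegative coefficients. Every point of $\mathcal M$ satisfies*

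$$\min_{\mathcal P}f\ \le\ \gamma y+\sum_{i\in N}\sigma_iw_i+\sum_{i\in N}(1+q_iz_i)\,c_iu_i.$$

*In particular $\min_{\mathcal P}f\le3\min_{\mathcal M}f$. The factor 3 can be replaced by 2 if all items are small.*

### 6.2 Sharpness

**Proposition 18** *The second assertion of Theorem 1 becomes false after any one of the following changes.*

1. *The value $q_i=1$ for small items is replaced by a smaller constant.*
2. *The value $q_i=2$ for large items is replaced by a smaller constant.*
3. *Only the inequalities (2) with $T=\emptyset$ are imposed. This remains so if the $q_i$ are replaced by an arbitrarily large constant.*

**Proof** In each case, $q$ denotes the new constant.

1. Take $n\ge3$ items of demand $1/2$, and choose $a_0$ so that $\lambda(N)=n/(2n-2)$. Let $y=0$ and $x_i=z_i=(n-2)/(n-1)$. The covers are the sets of at least $n-1$ items, and (3) holds with equality for each. As in the proof of Theorem 14, the point lies in $\mathcal M$.

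On the face $y=0$, $x=z$ of $\operatorname{conv}(\mathcal P)$ we have $u(N)\ge2$. This requires

$$\frac n{n-1}\Big(1+q\,\frac{n-2}{n-1}\Big)\ge2,$$

that is, $q\ge1-1/n$. Let $n\to\infty$.

2. Let $a_0=0$ and $(a_1,a_2)=(\varepsilon,2)$ with $0<\varepsilon<1$. Take $y=1$, $z=(1,\frac12)$ and $x=(1,\frac{1-\varepsilon}2)$. Then $u=(0,\frac12)$ and $w=(0,\varepsilon)$.

Condition (1) excludes $2\in T$. For the covers $\{1\}$, $\{2\}$ and $\{1,2\}$, inequality (2) reads $g\ge\varepsilon$, $\ 2+\varepsilon\ge2$ and $2g+\varepsilon\ge2g+\varepsilon$, respectively. So the point lies in $\mathcal M$.

Points of $\mathcal P$ with $x_1=1$ have $y\ge1$. Hence points of $\operatorname{conv}(\mathcal P)$ with $x_1=y=1$ satisfy $2x_2\le(1-\varepsilon)z_2$. This forces $d_2\ge\frac{1-\varepsilon}{2(1+\varepsilon)}$, and so $q\ge2(1-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$.

3. Let $a_0=0$ and $(a_1,a_2,a_3)=(\frac14,\frac14,\frac12+\varepsilon)$ with $0<\varepsilon<1/16$. Take

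$$x_1=z_1=x_2=z_2=1-8\varepsilon,\qquad z_3=1,\qquad x_3=y=1-4\varepsilon,$$

so that $w_3=2\varepsilon+4\varepsilon^2$.

For a cover $C\ne N$, the inequalities with $T=\emptyset$ read $\sum_{i\in C}a_ix_i\le gy$ with $g\ge a(C)$. They hold because $x_i\le y$. For $C=N$ we have $v=1$ and $\rho=\varepsilon$, and both extreme cases $g=\varepsilon$ and $g=1$ follow from $w_3\ge2\varepsilon$. So the point satisfies every inequality with $T=\emptyset$.

Now take $C=N$, $T=\{1,2\}$ and $g=\frac12+2\varepsilon$, which gives a facet by Proposition 4. With $y$, $w$ and $u_3$ unchanged, inequality (2) reads $u_1+u_2\ge1+4\varepsilon$. Thus we need $d_1+d_2\ge1-12\varepsilon$, whereas $d_1+d_2\le16q\varepsilon$. This fails for small $\varepsilon$. ∎

## 7 Concluding remarks

For arbitrary demands and existing capacity, the two-level cover inequalities bring every point of the relaxation close to $\operatorname{conv}(\mathcal P)$. The error is bounded item by item and vanishes as $z$ becomes integral. By Remark 3 and Proposition 18, the capacity flow cover and basic MIR inequalities do not give a bound of this form, although they remove all fractional extreme points.

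Three questions remain. The constant 2 for large items is optimal for $\mathcal M$, but a larger explicit family might achieve the constant 1 for all items. The worst-case integrality gap in Corollary 17 lies between 2 (by the first example in Proposition 18) and 3, and we have not determined it. Finally, $\mathcal M$ is defined by exponentially many inequalities, and we have not studied their separation.
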